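# List-DT: Trading Action Context for Conditioning Width in Decision Transformers with One AdaLN Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

Decision Transformer (DT) policies are often steered by a latent variable that describes a future or a task. DT-JEPA injects its latent through one adaptive layer normalization (AdaLN) placed after the backbone, and motivates the latent by predictive information. However, its analysis does not say how much control this interface can carry, or what predictive information contributes. We study these questions for a latent with $M$ values, an interface of width $d$, and an unrestricted backbone that sees the last $K$ state–action pairs. We propose List-DT, which keeps the latent predictable from the policy's own actions. Theoretically, we show that:

1. Offline, the worst-case squared action error equals the top-$d$ error of predicting the latent from the history, up to constant factors in width and error.
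2. In every finite MDP with $A$ actions and horizon $T$, any $M$ deterministic Markov policies can be followed with $j$ deviations per $K$ steps after a short start-up, provided $d\binom Kj(A-1)^j\ge 8AM$ and $d\ge\log(MT^2)$.
3. Suppose a finite communicating MDP is equipped with fresh, observed, i.i.d. rewards for the $M$ tasks, and $K^{-1}\log(M/d)\to R\ne\log A$. For long contexts, much longer horizons and $\log M=O(K)$, the optimal task-averaged reward converges to the larger of two values: the maximum-entropy control value at action entropy $R$, and the value of ignoring the task.

The results concern what the architecture can represent, not what training finds.

## 1 Introduction

Pretraining one policy and steering it toward many objectives is a central goal of offline reinforcement learning (RL). Conditional sequence modeling pursues this goal by giving a Transformer a history and a condition. The condition may be a return (Chen et al., 2021), a hindsight statistic (Furuta et al., 2022), or an embedding of the future (Xie et al., 2023).

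DT-JEPA (Ni et al., 2026) trains a joint-embedding predictive architecture (JEPA) to predict a future latent from the history. The latent then rescales and shifts the backbone's output through AdaLN. Its analysis leaves two gaps. On the one hand, the information bound for the predictor is not connected to the quality of the actions. On the other hand, the performance bound concerns a latent sampled from the history alone, for which the conditional action law is just the behavior policy.

A latent that selects among behaviors must carry something the backbone does not know, and this must pass through a layer of finite width. We therefore ask: *What return can a latent-conditioned DT attain at a given width and context length, and what is predictive information worth in that trade?*

Our answer rests on list decoding. An interface of width $d$ can assign arbitrary actions to about $d$ values of the latent, so the history must narrow the latent down to a list of that size. First, we make this precise for offline action prediction (Theorem 1). Second, we show that a policy can produce the required information by slightly perturbing its own actions (Theorem 2). Finally, for random task families over any finite communicating MDP, we determine the exact asymptotic price of doing so (Theorem 3).

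Theorem 3 is our main result. Let $\mathcal H$ be the largest action entropy per step that is compatible with a desired reward, and suppose this reward exceeds what a task-blind agent earns. Then, to first order, the threshold for attaining it is

$$\log d+K\,\mathcal H=\log M .$$

The converse allows any backbone and weights of any size. Thus past actions can reduce the required width exponentially, even though the environment is fully observed.

## 2 Preliminaries

### 2.1 Multi-Task Control and Decision Transformer

We consider a finite MDP with actions $\mathcal A=\{0,\dots,A-1\}$, where $A\ge2$, and horizon $T$. Each task $z\in[M]=\{0,\dots,M-1\}$ has a reward $r_z(s,a)\in[0,1]$. At time $t$ the backbone reads the window

$$\tau_t=(t,\;s_{t-K},a_{t-K},\dots,s_{t-1},a_{t-1},\;s_t),$$

truncated at the start of the episode. Logarithms are natural. We write $h$ for the binary entropy on $[0,1/2]$.

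### 2.2 Probabilistic Future Prediction

Let $F\in[M]$ be a discrete future latent and $\tau$ a history. A predictor $q$ has loss $\mathcal L_{\rm JEPA}=\mathbb E[-\log q(F\mid\tau)]$, whose minimum is $H(F)-I(F;\tau)$. The *top-$k$ error* $e_k$ is the least probability that $F$ lies outside a list of at most $k$ values computed from $\tau$.

### 2.3 Adaptive Layer Normalization

AdaLN followed by a linear read-out produces the scores

$$W\big[(1+\gamma(z))\odot\operatorname{LayerNorm}(\mathbf h(\tau))+\beta(z)\big].$$

Each score is an inner product of a function of $\tau$ with a function of $z$.

**Definition.** A *$(d,K)$-policy* consists of arbitrary maps $u_a(\tau)\in\mathbb R^d$ and vectors $v_z\in\mathbb R^d$. On task $z$ it plays the smallest maximizer of $a\mapsto\langle u_a(\tau_t),v_z\rangle$.

AdaLN with hidden width $D$ is such a policy with $d=D+A$. Conversely, hidden width $Ad+2$ implements any $(d,K)$-policy. To see this, stack small multiples of the $u_a$ and add two coordinates that make the mean zero and the norm one. LayerNorm then acts as a fixed scaling. Let $1+\gamma(z)$ repeat $v_z$, set $\beta=0$, and let $W$ sum each block.

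## 3 Method

In this section, we relate prediction to width, introduce List-DT, and determine the optimal return.

### 3.1 Motivation

Suppose the state contains $M$ bits and task $z$ is to copy bit $z$. A backbone that knows nothing about $z$ must pass every bit through the interface. A backbone that can confine $z$ to a short list only needs to pass the listed bits. The recent actions supply such a list, because they were chosen for task $z$.

The difficulty arises when all tasks prefer the same actions for a while. The evidence about $z$ then slides out of the window, and the policy must either lose it or pay to renew it.

### 3.2 Predictive Information and Conditioning Width

We begin with offline prediction of a real action coordinate. A head of width $d$ predicts $\langle u(\tau),v_F\rangle$ with $u(\tau),v_F\in\mathbb R^d$.

**Theorem 1.** *Let $(\tau,F)$ have any joint law on a finite set, with $F\in[M]$.*

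*(a) For every $k\ge1$ and every target $y(\tau,F)\in[-1,1]$, some head of width $2k+1$ has mean squared error at most $2e_k$.*

*(b) Append to the history an independent uniform vector $\xi\in\{\pm1\}^M$, which changes no $e_k$. For the target $y=\xi_F$, every head of width $d$ has mean squared error at least $e_d$.*

*Proof:* See Appendix B.1.

At most $k$ values have $q(z\mid\tau)\ge1/k$. Also, $d$ values of probability at most $e^{-c}/d$ have total mass at most $e^{-c}$. Writing $p$ for the true conditional law, we obtain, for $k\ge2$ and $c>0$,

$$e_k\le\Pr[-\log q(F\mid\tau)>\log k]\le\frac{\mathcal L_{\rm JEPA}}{\log k},
\qquad
e_d\ge\Pr[-\log p(F\mid\tau)\ge\log d+c]-e^{-c}.$$

When $-\log p(F\mid\tau)$ concentrates around a large mean, the logarithm of the worst-case width is therefore $H(F)-I(F;\tau)$ to first order. In this sense, each bit of predictive information halves the required width.

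### 3.3 List-Based Action Generation

In closed loop, the policy determines how informative its own history is. Let $2\le d<M$ and $\ell=\lceil\log_A(M/d)\rceil$, and suppose $\ell\le K$.

A *codebook* assigns a deterministic policy $\sigma_z(t,s)$ to each task. For $t\le\ell$, we require $\sigma_z(t,s)$ to be the $t$-th most significant digit of the $\ell$-digit base-$A$ expansion of $\lfloor z/d\rfloor$. List-DT operates as follows.

1. For $t\le\ell$, it plays these digits.
2. For $t>\ell$, the backbone forms the list
$$\mathcal L_t=\{z':\sigma_{z'}(i,s_i)=a_i\text{ for every pair }(s_i,a_i)\text{ in the window}\}.$$
3. If $|\mathcal L_t|\le d$, it outputs features under which every $z'\in\mathcal L_t$ plays $\sigma_{z'}(t,s_t)$. Otherwise the list *overflows*, and it outputs zero.

Appendix B.2 verifies that this is a $(d,K)$-policy.

**Theorem 2.** *Fix any finite MDP and any deterministic Markov policies $\pi_z(t,s)$, $z\in[M]$. Suppose $2\le d<M$, $1\le j\le K$, and*

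$$d\binom Kj(A-1)^j\ge8AM,\qquad d\ge\log(MT^2).$$

*Then there is one $(d,K)$-policy whose expected number of deviations from $\pi_z$ is at most $\ell+j\lceil T/K\rceil+1$ on every task $z$. If each $\pi_z$ is optimal at all times and states, and all action gaps $V^*_{z,t}(s)-Q^*_{z,t}(s,a)$ are at most $G$, its regret on every task is at most*

$$G\big(\ell+j\lceil T/K\rceil+1\big).$$

*Proof:* See Appendix B.3.

The bound does not depend on the number of states. For example, with two actions and $T=1000$, the choice $d=64$, $K=100$, $j=5$ serves $3\times10^8$ arbitrary tasks.

### 3.4 The Optimal Return at a Given Width and Context

As in coding theory, an exact answer calls for an ensemble of problems. Fix a finite set $\mathcal X$ of base states and a kernel $P(x'\mid x,a)$. Assume it is *communicating*, meaning that every base state can be reached from every other. For each $x$, fix a finitely supported law $Q_x$ on reward vectors $\rho\in[0,1]^{\mathcal A}$.

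At time $t$ the environment draws a fresh *table* $\rho_t^0,\dots,\rho_t^{M-1}$, i.i.d. from $Q_{x_t}$. The observed state and the rewards are

$$s_t=(x_t,\rho_t^0,\dots,\rho_t^{M-1}),\qquad r_z(s_t,a)=\rho_t^z(a).$$

The next base state is drawn from $P(\cdot\mid x_t,a_t)$. Each task is thus a fully observed MDP. The tasks agree where $Q_x$ is a point mass and may differ elsewhere. Let $V(M,d,K,T)$ be the largest expected reward per step of a $(d,K)$-policy, averaged over a uniform task, from any fixed initial base state.

Let $\mathcal N$ be the polytope of probability laws $\nu(x,\rho,a)$ satisfying

$$\sum_a\nu(x,\rho,a)=\nu(x)Q_x(\rho),\qquad \nu(x')=\sum_{x,\rho,a}\nu(x,\rho,a)P(x'\mid x,a).$$

With $\bar r(x,a)=\mathbb E_{\rho\sim Q_x}\rho(a)$, define

$$f(R)=\max\{\mathbb E_\nu\,\rho(a):\nu\in\mathcal N,\ H_\nu(a\mid x)\ge R\},
\qquad
g=\max_{\nu\in\mathcal N}\mathbb E_\nu\,\bar r(x,a).$$

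Here $f$ is the value of a maximum-entropy control problem, and $f(0)$ is the unconstrained optimal average reward. The entropy is conditioned on $x$ alone, so disagreement between tasks counts toward it. The number $g$ is the optimal average reward of an agent that sees only the base state.

**Theorem 3.** *Fix $\mathcal X$, $P$ and $(Q_x)$ as above. Let $K\to\infty$ with*

$$2\le d<M,\qquad \log M=O(K),\qquad T/K\to\infty,\qquad \frac1K\log\frac Md\to R. \tag{1}$$

*Then*

$$V(M,d,K,T)\longrightarrow
\begin{cases}\max\{f(R),\,g\},&0\le R<\log A,\\[2pt] g,&R>\log A.\end{cases}$$

*The limit is unchanged if the latent vector may be recomputed at every step from the task, the entire past and $x_t$, provided it does not see the current table.*

*Proof:* See Appendices B.4 and B.5.

Width and context enter only through $R$. Asymptotically, it is optimal either to keep the task identifiable throughout the episode or to ignore it throughout. Alternating between these two modes gains nothing.

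## 4 Consequences

We use these theorems to answer three questions.

- **RQ1:** Are past actions needed in a fully observed task?
- **RQ2:** Can ignoring the latent be optimal when using it is possible?
- **RQ3:** Is the regret in Theorem 2 necessary?

One example with $A=2$ suffices. Each step is independently a *quiz* with probability $p$, and the base state records whether it is. At a quiz, $\rho$ is uniform on $\{(1,0),(0,1)\}$. At other steps, $\rho=(1,0)$. The optimal reward per step is 1, and all action gaps are at most 1.

**RQ1:** Take $p=1$. If the window omits past actions, the reward per step is at most $\frac12+\sqrt{2d\log(M+1)/M}$ for every $K$ (Appendix B.6). Any constant advantage over guessing then needs width $\Omega(M/\log M)$.

With past actions, width 2 can suffice. Fix $\eta\in(0,1)$ and let $T/K\to\infty$. At $d=2$, Theorem 3 gives limiting reward 1 when $K\sim(1+\eta)\log_2M$, and $1/2$ when $K\sim(1-\eta)\log_2M$.

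**RQ2:** Take $0<p<1$. A correct quiz answer has both maximal reward and entropy $\log2$. Any further entropy must come from errors at the other steps. Since $g=1-p/2$, the limiting regret per step for $R<\log 2$ is

$$\min\left\{\frac p2,\ (1-p)\,h^{-1}\!\left(\frac{(R-p\log2)_+}{1-p}\right)\right\}. \tag{2}$$

For $p<1/2$ there are three phases as $R$ grows. First the task can be followed at no cost. Next it is followed at the price of deliberate errors. Finally, still below $R=\log2$, it is optimal to ignore the task.

**RQ3:** The regret rate of Theorem 2 has the correct leading constant as $R\to0$.

**Corollary 1.** *Let $A=2$, and assume (1) with $0<R<\log2$ and $d\ge\log(MT^2)$. Let $\varepsilon^*$ be the least task-averaged regret per step of a $(d,K)$-policy, in the worst case over finite MDPs and $M$ rewards with action gaps at most 1. Then*

$$h^{-1}(R/2)\le\liminf\varepsilon^*\le\limsup\varepsilon^*\le h^{-1}(R).$$

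*As $R\to0$, the lower bound improves to $(1-o(1))\,h^{-1}(R)$.*

*Proof:* See Appendix B.6.

## 5 Conclusion

In this paper, we showed that predictive information lets a narrow AdaLN layer serve many latents, and that a policy can generate this information through its actions. For random task families, the optimal trade-off is given by maximum-entropy control until ignoring the task becomes cheaper.

The closed-loop results assume discrete actions and a backbone of unrestricted size. The converse does not apply when the latent enters the backbone itself, or when a task-specific predictor reads the whole current state, as it does after fine-tuning in DT-JEPA. We leave open the boundary case $R=\log A$ and whether training finds these policies.

## References

- Alon, Frankl and Rödl (1985). Geometrical realization of set systems and probabilistic communication complexity. *FOCS*.
- Chen et al. (2021). Decision Transformer: Reinforcement learning via sequence modeling. *NeurIPS*.
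- Elias (1957). List decoding for noisy channels. MIT RLE Technical Report 335.
- Furuta, Matsuo and Gu (2022). Generalized Decision Transformer for offline hindsight information matching. *ICLR*.
- Gossner, Hernández and Neyman (2006). Optimal use of communication resources. *Econometrica*.
- Halko, Martinsson and Tropp (2011). Finding structure with randomness. *SIAM Review*.
- Kremer, Nisan and Ron (1999). On randomized one-round communication complexity. *Computational Complexity*.
- Li et al. (2026). Minimal recurrent behavioral memory for imitation under partial observability. arXiv:2609.25757.
- Ni et al. (2026). DT-JEPA: Learning to predict future representations for decision-making. arXiv:2610.32657.
- Peebles and Xie (2023). Scalable diffusion models with Transformers. *ICCV*.
- Peretz (2012). The strategic value of recall. *Games and Economic Behavior*.
- Perez et al. (2018). FiLM: Visual reasoning with a general conditioning layer. *AAAI*.
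- Peshkin, Meuleau and Kaelbling (1999). Learning policies with external memory. *ICML*.
- Puterman (1994). *Markov Decision Processes*. Wiley.
- Sakib et al. (2026). Do better goal representations improve goal-conditioned reinforcement learning? arXiv:2609.39901.
- Shannon, Gallager and Berlekamp (1967). Lower bounds to error probability for coding on discrete memoryless channels I. *Information and Control*.
- Sharan, Kakade, Liang and Valiant (2018). Prediction with a short memory. *STOC*.
- Sokota et al. (2022). Communicating via Markov decision processes. *ICML*.
- Weller et al. (2025). On the theoretical limitations of embedding-based retrieval. arXiv:2508.21038.
- Wu, Chen and Gündüz (2025). Actions speak louder than words: Rate-reward trade-off in Markov decision processes. *ICLR*.
- Xie et al. (2023). Future-conditioned unsupervised pretraining for Decision Transformer. *ICML*.

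## A Related Work

### A.1 Decision Transformers and Context Length

Chen et al. (2021) suggest that context helps DT identify the policy that generated the data. Our results quantify a version of this idea for a narrow conditioning interface. Sharan et al. (2018) show that bounded predictive information permits accurate prediction from short windows. Li et al. (2026) study the memory needed to imitate a fixed expert under partial observability. In our setting the state is observed, and context is needed because of how the latent enters the network.

### A.2 Modulation and Low-Rank Interfaces

Feature-wise modulation was developed by Perez et al. (2018) and is used as AdaLN by Peebles and Xie (2023). Sakib et al. (2026) compare goal-conditioning interfaces empirically. Without context, the limits of inner-product scores are a sign-rank question (Alon et al., 1985; Weller et al., 2025).

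We borrow polynomial interpolation from the sign-rank literature, and the bit-copying task is the index problem of communication complexity (Kremer et al., 1999). The Gaussian calculation in Theorem 1 is familiar from randomized low-rank approximation (Halko et al., 2011). Those results concern a fixed matrix, whereas here the policy chooses which of its entries will matter.

### A.3 Communication Through Actions

List decoding and the rate $K^{-1}\log(M/d)$ go back to Elias (1957) and Shannon et al. (1967). The closest results on trading reward for information are those of Gossner et al. (2006), Sokota et al. (2022), who use maximum-entropy RL to send messages, and Wu et al. (2025). Actions also serve as memory in Peshkin et al. (1999) and in games with bounded recall (Peretz, 2012).

In Theorem 3, no communication is prescribed and the only objective is reward. The entropy constraint is derived from the rank of the interface, and the converse must cover policies that are informed only at times of their choosing.

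## B Proofs

### B.1 Proof of Theorem 1

(a) We may assume $k\le M$. Put $d=2k+1$ and draw the $v_z$ independently from $N(0,I_d)$. For each $\tau$, take an optimal list of $k$ values. Let $B$ be the $k\times d$ matrix of their vectors, and let $y\in[-1,1]^k$ contain their targets. Set

$$u(\tau)=B^\top(BB^\top)^{-1}y .$$

The error on the list is zero. The inverse Wishart mean is $\mathbb E(BB^\top)^{-1}=I/(d-k-1)=I/k$, so $\mathbb E\|u(\tau)\|^2\le1$. For $z$ outside the list, $v_z$ is independent of $u(\tau)$, and hence

$$\mathbb E\big(\langle u(\tau),v_z\rangle-y(\tau,z)\big)^2=\mathbb E\|u(\tau)\|^2+y(\tau,z)^2\le2 .$$

The expected error is at most $2e_k$, so some draw attains this bound.

(b) Fix $\tau$ and put $\Lambda=\operatorname{diag}p(\cdot\mid\tau)$. Let $B$ now have all the $v_z$ as rows, and let $\Pi$ project orthogonally onto the column space of $\Lambda^{1/2}B$. Given $\xi$, the error of any $u$ is

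$$\|\Lambda^{1/2}(Bu-\xi)\|^2\ge\|(I-\Pi)\Lambda^{1/2}\xi\|^2 .$$

The right side has mean $1-\sum_z\Pi_{zz}\,p(z\mid\tau)$. Since $0\le\Pi_{zz}\le1$ and $\sum_z\Pi_{zz}\le d$, the sum is at most the total of the $d$ largest probabilities. Averaging over $\tau$ gives the bound $e_d$. ∎

### B.2 Implementation of List-DT

The *ideal run* of task $z$ is the run that always plays $\sigma_z(t,s_t)$.

**Lemma 1.** *List-DT is a $(d,K)$-policy. On task $z$, it coincides with the ideal run until that run first overflows. No overflow occurs at a time $t\le K+1$. If a later window contains $m$ of the digit steps, at most $dA^{\ell-m}$ tasks agree with those steps.*

*Proof.* Take $v_z=(1,z,\dots,z^{d-1})$. Each score can then be any polynomial in $z$ of degree less than $d$.

At time $t\le\ell$, the earlier digits confine $z$ to a known interval $c\le z<c+An$, where $n=dA^{\ell-t}$. The next digit is $\lfloor(z-c)/n\rfloor$. It is the unique maximizer over $a$ of the affine scores

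$$\sum_{i=1}^{a}\big(z-c-in+\tfrac12\big).$$

At a later time with $|\mathcal L_t|\le d$, let the score of $a$ interpolate $z'\mapsto\mathbf 1\{\sigma_{z'}(t,s_t)=a\}$ on $\mathcal L_t$. In the ideal run $z\in\mathcal L_t$, so induction shows that the two runs agree until an overflow.

For $\ell<t\le K+1$, the window contains all the digits, which leave at most $d$ tasks. A later window contains the last $m$ digits, which leave at most $A^{\ell-m}$ values of $\lfloor z/d\rfloor$. ∎

### B.3 Proof of Theorem 2

Put $N=\binom Kj(A-1)^j$. Then

$$A^\ell\le AM/d\le N/8\le A^K,$$

so $\ell\le K$. For each task, independently draw a uniform word $w_z\in\mathcal A^K$ with exactly $j$ nonzero entries. There are $N$ such words. For $t>\ell$, define

$$\sigma_z(t,s)=\pi_z(t,s)+w_z(t\bmod K)\pmod A .$$

Fix $z$ and $t>K+1$, and condition on $w_z$ and the ideal run of $z$. The other words remain independent and uniform.

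Suppose the window has $m$ digit steps. Another task agrees with the remaining steps only if its word takes prescribed values in $K-m$ distinct coordinates. This has probability at most $A^m/N$. By Lemma 1, the events $\{z'\in\mathcal L_t\}$ for $z'\ne z$ have total probability

$$\mu\le dA^{\ell-m}\cdot A^m/N\le d/8 .$$

These events are independent, and an overflow requires at least $d$ of them. Its probability is therefore at most

$$\mu^d/d!\le(e/8)^d\le e^{-d}.$$

Summed over tasks and times, the overflow probabilities have mean at most $MTe^{-d}\le1/T$ over the codebook. Fix a codebook for which this sum is at most $1/T$.

Without an overflow, the policy deviates from $\pi_z$ at most $\ell+j\lceil T/K\rceil$ times. Overflows add at most 1 in expectation. Finally, the regret equals $\mathbb E\sum_t[V^*_{z,t}(s_t)-Q^*_{z,t}(s_t,a_t)]$, and only deviations contribute to this sum. ∎

### B.4 Proof of Theorem 3: Achievability

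A finite communicating MDP has a deterministic stationary policy that attains the optimal average reward from every state (Puterman, 1994). Applying this fact to $\bar r$ gives $\liminf V\ge g$. It remains to show $\liminf V\ge f(R)$ when $R<\log A$. In this case $\ell\le K$ for large $K$.

**The codebook.** Fix $\eta\in(0,1)$. Let $\nu$ mix an optimizer for $f(R)$, with weight $1-\eta$, and the stationary law of the uniform policy, with weight $\eta$. Conditional entropy is concave, so for some $\kappa>0$,

$$\mathbb E_\nu\,\rho(a)\ge f(R)-\eta,\qquad H_\nu(a\mid x)=R+3\kappa .$$

The policy $\nu(a\mid x,\rho)$ gives every action positive probability. It therefore induces an irreducible chain with stationary law $\nu$. Put $q(a\mid x)=\nu(a\mid x)$.

Draw an independent seed for each pair $(z,t)$. After the digit steps, let $\sigma_z(t,s_t)$ be the action that this seed samples from $\nu(\cdot\mid x_t,\rho_t^z)$. Restart List-DT every $K^2$ steps, replaying the digits and ignoring window entries from the previous epoch. We analyze one epoch, conditionally on the past.

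**Overflows are rare.** In the ideal run of $z$, the process $(x_i,\rho_i^z,a_i)$ follows the irreducible chain after the digit steps. Consider a full window with $m$ digit steps, and let $S$ be the set of its other $K-m$ steps. The Poisson equation for the chain and Azuma's inequality give a constant $c>0$ such that, for large $K$,

$$\sum_{i\in S}-\log q(a_i\mid x_i)\ge(K-m)(R+3\kappa)-\kappa K \tag{3}$$

except with probability $e^{-cK}$.

Condition on this process. For $z'\ne z$, the vectors $\rho_i^{z'}$ and the seeds of $z'$ have not influenced it. The actions $\sigma_{z'}(i,s_i)$, $i\in S$, are therefore independent with laws $q(\cdot\mid x_i)$.

On the event (3), Lemma 1 and the inequality $R+3\kappa\le\log A$ bound the expected number of other tasks in the list by

$$dA^{\ell-m}\prod_{i\in S}q(a_i\mid x_i)\le dA^\ell e^{-K(R+2\kappa)}=d\,e^{-2\kappa K+o(K)} .$$

By Markov's inequality and a union bound over at most $K^2$ steps, the epoch overflows with probability $o(1)$.

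**The reward.** An ideal epoch of length $n$ has expected reward at least $n\,\mathbb E_\nu\rho(a)-O(K)$. There are at most $1+T/K^2$ epochs, so the $O(K)$ terms sum to $o(T)$. Overflows also cost $o(T)$.

The reward per step, averaged over tasks and seeds, is thus at least $f(R)-\eta-o(1)$. Some choice of seeds attains this average. Letting $\eta\to0$ completes this direction. ∎

### B.5 Proof of Theorem 3: Converse

Let $z$ be uniform and write $r_t=\rho_t^z(a_t)$. Let $\mathcal G_t$ be generated by $z$, all states and actions before time $t$, and $x_t$. We allow the latent vector $v^{(t)}$ to be any $\mathcal G_t$-measurable vector. Define

$$\Delta_t=\mathbb E[r_t-\bar r(x_t,a_t)\mid\mathcal G_t]\in[-1,1].$$

This is the gain from reading the current table. We first show that it is negligible unless the recent actions were sufficiently surprising.

**Lemma 2.** *Fix vectors $v_0,\dots,v_{M-1}\in\mathbb R^d$ and real numbers $c_z$. Draw $\rho^z$ i.i.d. from $Q_x$. Let the vectors $u_a$ depend arbitrarily on this table, and let $a_z$ be the smallest maximizer of $\langle u_a,v_z\rangle$. Then*

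$$\mathbb E\sum_zc_z\big(\rho^z(a_z)-\bar r(x,a_z)\big)\le A\,\|c\|_2\sqrt{\tfrac12d\log(M+1)} .$$

*Proof.* Homogeneous halfspaces in $\mathbb R^d$ have VC dimension $d$. By Sauer's lemma, for each pair $a<a'$ the set $\{z:\langle u_a-u_{a'},v_z\rangle\ge0\}$ takes at most $(M+1)^d$ values. These sets determine $(a_z)_z$. Hence $(a_z)_z$ ranges over a fixed family of at most $(M+1)^{dA^2}$ patterns.

For a fixed pattern, the sum is centered and, by Hoeffding's lemma, subgaussian with variance proxy $\|c\|_2^2/4$. The expected maximum of $n$ such variables is at most $\|c\|_2\sqrt{(\log n)/2}$. ∎

**Lemma 3.** *Let $q(a\mid x)>0$ be a conditional distribution. Put $\iota_i=-\log q(a_i\mid x_i)$ and $I_t=\sum_{i=t-K}^{t-1}\iota_i$. For all $t>K$, $\theta\in\mathbb R$ and $L\ge1$,*

$$\mathbb E\big[|\Delta_t|\,\mathbf 1\{I_t<\theta\}\big]\le\frac{|\mathcal X|\,Le^\theta}{M}+A\sqrt{\frac{d\log(M+1)}{2L}} .$$

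*Proof.* Let $Y$ be the window $\tau_t$ with the current table removed. Then $I_t=I(Y)$ is a function of $Y$. For a value $y$ of $Y$, define

$$\omega(y)=\prod_{i=t-K}^{t-1}\Big[P(x_{i+1}\mid x_i,a_i)\prod_{z'}Q_{x_i}(\rho_i^{z'})\Big].$$

In the chain rule, bound the probabilities of the first base state and of the actions by 1. This gives $\Pr(z,y)\le\omega(y)/M$.

For each first base state, $\omega(y)e^{-I(y)}$ is the law of the window when actions are drawn from $q$. Hence

$$\sum_{y:\,I(y)<\theta}\omega(y)\le|\mathcal X|e^\theta .$$

Call $z$ *heavy* for $y$ if $\Pr(z\mid y)>1/L$, and *light* otherwise. Each $y$ has at most $L$ heavy tasks. So the probability that $z$ is heavy and $I_t<\theta$ is at most $|\mathcal X|Le^\theta/M$. This gives the first term.

Now condition on $Y=y$ and write $p_z=\Pr(z\mid y)$. The current table is independent of $\mathcal G_t$ given $x_t$. Therefore $\Delta_t=\Delta(y,z,v^{(t)})$ for a fixed function $\Delta$. For each $z$ with $p_z>0$, draw $v_z$ from the law of $v^{(t)}$ given $(y,z)$, and set the remaining $v_z$ to zero. Then

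$$\mathbb E\big[|\Delta_t|\,\mathbf 1\{z\text{ light}\}\mid y\big]=\mathbb E_{(v_z)}\sum_{z\text{ light}}p_z\,|\Delta(y,z,v_z)| .$$

For fixed $(v_z)$, put $c_z=p_z\operatorname{sign}\Delta(y,z,v_z)$ for light $z$, and $c_z=0$ otherwise. These numbers do not depend on the current table, and $\|c\|_2^2\le1/L$. The inner sum is exactly the left side of Lemma 2, which gives the second term. ∎

We now complete the converse, first for $R<\log A$.

**Step 1: dual certificates.** For a function $c(x,\rho,a)$, put $\Gamma(c)=\max_{\nu\in\mathcal N}\mathbb E_\nu c$. Dualize the flow constraints of this linear program. Strong duality gives $b:\mathcal X\to\mathbb R$ such that, for every $x$,

$$\mathbb E_{\rho\sim Q_x}\max_a\Big[c(x,\rho,a)+\sum_{x'}P(x'\mid x,a)b(x')\Big]-b(x)\le\Gamma(c). \tag{4}$$

The uniform policy satisfies the entropy constraint strictly. By Slater's condition, there is $\lambda\ge0$ with

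$$f(R)+\lambda R=\max_{\nu\in\mathcal N}\big[\mathbb E_\nu\rho(a)+\lambda H_\nu(a\mid x)\big]
=\max_{\nu\in\mathcal N}\ \inf_{q>0}\ \mathbb E_\nu\big[\rho(a)-\lambda\log q(a\mid x)\big].$$

The last expectation is continuous, linear in $\nu$ and convex in $q$, and $\mathcal N$ is compact. Sion's minimax theorem therefore exchanges the maximum and the infimum.

Fix $\eta>0$, and choose $q>0$ with $\Gamma(\rho(a)-\lambda\log q(a\mid x))\le f(R)+\lambda R+\eta$. Apply (4) to this function and to $\bar r$. We obtain functions $b$ and $b'$ such that, under any policy,

$$\mathbb E[r_t+\lambda\iota_t+b(x_{t+1})-b(x_t)\mid\mathcal G_t]\le f(R)+\lambda R+\eta, \tag{5}$$

$$\mathbb E[r_t+b'(x_{t+1})-b'(x_t)\mid\mathcal G_t]\le g+\Delta_t. \tag{6}$$

Let $D_t$ and $D'_t$ be the variables inside these expectations minus their conditional means. They are martingale differences, bounded independently of $K$, $M$, $d$, $T$ and the policy.

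**Step 2: uninformed steps.** Call $t>K$ *informed* if $I_t\ge K(R-\eta)$, and *uninformed* otherwise. Apply Lemma 3 with $L=de^{\eta K/2}$. By (1), its two terms are $e^{-\eta K/2+o(K)}$ and $O(\sqrt K\,e^{-\eta K/4})$. Thus

$$\mathbb E\sum_{t>K}|\Delta_t|\,\mathbf 1\{t\text{ uninformed}\}=o(T). \tag{7}$$

**Step 3: partitioning each trajectory.** Scan backward from $t=T$, and stop once $t\le K$.

- If $t$ is informed, discard step $t$, declare $[t-K,t-1]$ a *block*, and continue from $t-K-1$.
- If $t$ is uninformed, mark it and continue from $t-1$.

There are at most $T/K$ blocks. The discarded steps and the unscanned initial steps earn at most $T/K+K=o(T)$ in total.

Cut each maximal run of marked steps into *pieces* of length $K$ and at most one shorter piece. There are at most $T/K+1$ runs. For $T\ge K$, the blocks and pieces together therefore number at most $4T/K$.

On a block $J$ we have $\sum_{t\in J}\iota_t\ge K(R-\eta)$. Summing (5) gives

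$$\sum_{t\in J}r_t\le K\big(f(R)+(1+\lambda)\eta\big)+2\|b\|_\infty+\sum_{t\in J}D_t. \tag{8}$$

On a piece $J$, summing (6) gives

$$\sum_{t\in J}r_t\le|J|\,g+\sum_{t\in J}|\Delta_t|+2\|b'\|_\infty+\sum_{t\in J}D'_t. \tag{9}$$

**Step 4: the martingale terms.** The partition depends on the future, so we control all intervals at once. There are at most $TK$ intervals of length at most $K$. On each of them, both martingale sums are $O(K)$. By Azuma's inequality, each sum exceeds $\eta K$ with probability at most $e^{-cK}$, where $c>0$ depends on $\eta$.

The expected total of the martingale terms in (8) and (9) is therefore at most

$$\frac{4T}K\cdot\eta K+O\big(TK^2e^{-cK}\big)=4\eta T+o(T).$$

The boundary terms sum to $O(T/K)$. Adding (8) and (9) and using (7), we obtain

$$\limsup V\le\max\{f(R),g\}+(5+\lambda)\eta .$$

Since $\lambda$ does not depend on $\eta$, letting $\eta\to0$ proves the converse for $R<\log A$.

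For $R>\log A$, take $q$ uniform and $\eta<R-\log A$. Then $I_t=K\log A$, so every step $t>K$ is uninformed. There are no blocks, and (6), (7) and (9) give $\limsup V\le g$. ∎

### B.6 Proofs for Section 4

**Windows without actions.** Take $p=1$ and remove the actions from the window. The window is then independent of $z$, and $\bar r\equiv1/2$. Condition on the earlier states and apply Lemma 2 with $c_z=1/M$ and $A=2$. The expected reward at each step is at most $\frac12+\sqrt{2d\log(M+1)/M}$.

**Proof of Corollary 1.** Put $\varepsilon_0=h^{-1}(R)$. For small $\eta>0$, take $j=\lceil(\varepsilon_0+\eta)K\rceil$. Since $\binom Kj=e^{Kh(j/K)+o(K)}$, we have $d\binom Kj\ge16M$ for large $K$. Theorem 2 then gives regret per step at most $\varepsilon_0+\eta+o(1)$. This proves the upper bound.

For the lower bound, use (2) with $p=R/(2\log2)$. The function $h^{-1}$ is convex and vanishes at 0. Hence the second term of (2) is at least $h^{-1}(R/2)$. Also $h(\varepsilon)\ge2\varepsilon\log2$, which gives $p/2\ge h^{-1}(R/2)$.

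As $R\to0$, take $p=2\varepsilon_0$ instead. Since $h^{-1}(R)\sim R/\log(1/R)$, we have $p=o(R)$. The first term of (2) is $\varepsilon_0$, and the second is $(1+o(1))\varepsilon_0$. ∎
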